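\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epath}{\varepsilon_{\mathrm{path}}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hs}{\hat s}
\newcommand{\hn}{\hat\nu}

\title{Posterior Sampling with Dimension-Free $L^2$ Score Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

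\begin{abstract}
We give a polynomial-time posterior sampler for linear inverse problems whose prior is smooth, strongly log-concave, and known only through learned scores. Under the standard $L^2$ assumption on the scores, its total variation error matches the known bound for unconditional sampling up to a universal constant, for every measurement matrix and noise level. The previous guarantee \cite{XGP25} needed $L^4$ error that is inverse polynomial in the dimension and the signal-to-noise ratio. We also show that annealed Langevin dynamics, the method used there, needs inverse polynomial error under every schedule.
\end{abstract}

\section{Introduction}

A diffusion model with $L^2$-accurate scores generates accurate samples, and the accuracy it needs is essentially independent of the dimension \cite{CCLLSZ23,CLL23}. Such models also serve as priors for inverse problems. We ask whether conditioning on a measurement calls for better scores.

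\begin{problem}\label{prob:main}
Let $X\sim\pi$ in $\R^d$ and $Y=AX+\Nor(0,\eta^2I_m)$. We are given $A,\eta,Y$ and oracle access to estimates of the scores of $\pi$ and of its Gaussian smoothings. How accurate must the estimates be, and in which norm, to sample from $\pi(\cdot\mid Y)$ in polynomial time?
\end{problem}

For general priors the task is cryptographically hard \cite{GJPPX24}, so we study $L$-log-smooth, $\alpha$-strongly log-concave $\pi$.\footnote{Theorem~\ref{thm:full} only uses a Poincar\'e inequality for Gaussian tilts of $\pi$, so it also covers some priors that are not log-concave.} With exact scores this case is easy. With estimated scores, Langevin dynamics converges if the error is sub-Gaussian \cite{YW26}, and a moment bound on the error of one score is no substitute \cite{CCSW26,GTYZ26}. The best guarantee we know under a moment bound is Theorem 1.1 of \cite{XGP25}. It reaches TV error $\eps$ from $L^4$ score error $\sqrt\alpha/\poly(d,m,\snr,1/\eps)$, where $\snr:=\|A\|/(\eta\sqrt\alpha)$. This leaves open whether the $L^2$ norm, which score matching controls, is enough, and whether the polynomial loss is needed.

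We show that $L^2$ is enough and that the loss can be removed.

\begin{theorem}[Informal, see Theorems~\ref{thm:full} and~\ref{thm:lower}]\label{thm:informal}
Suppose the trajectory of the diffusion model is within TV distance $\epath$ of the true one, and the estimate of $\nabla\log\pi$ has $L^2$ error $\eps_0$. Then $\pi(\cdot\mid Y)$ can be sampled in polynomial time with expected TV error $O(\epath+\eps_0^2/\alpha)$, where the constant is universal. In contrast, annealed Langevin dynamics can fail at score error $d^{-\Omega(1)}$, whatever its schedule.
\end{theorem}

Annealing from the prior to the posterior takes polynomially many stages, and each stage may lose a small constant fraction of the mass to regions where the scores are wrong. Three observations keep these losses from adding up. The posterior expectation of the error is a martingale in the stage, so one maximal inequality controls all stages. The density of a diffusion trajectory is computable, so a Metropolis filter makes every move exactly reversible for a fixed surrogate of the posterior. Finally, a reversible walk that can return to earlier stages pays only for the error of the last stage (Proposition~\ref{prop:temper}).

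Theorem~\ref{thm:informal} improves on Theorem 1.1 of \cite{XGP25} in three respects. It uses $L^2$ in place of $L^4$. The accuracy it needs, beyond that of the unconditional sampler, does not depend on $d$, $m$ or $\snr$. Its running time is polylogarithmic rather than polynomial in $\snr$, and it extends to noiseless measurements. We do not treat the locally log-concave setting also studied in \cite{XGP25}. Other provable methods restrict the measurement or the tilt \cite{BH24,MRR26}.

The algorithm is built from known parts. The annealing path is that of \cite{XGP25}. The filter is a pseudo-marginal one \cite{AR09} applied to a whole trajectory, as in \cite{Nea96}. The walk is simulated tempering \cite{MP92} with regeneration \cite{GT95} and sequentially estimated weights \cite{GLR18}. Backtracking was used to stop errors from accumulating by \cite{SJ89}, and recently for language models by \cite{RSS+25}. Geometric restarts were used to stabilize corrupted chains by \cite{GM25}.

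\textbf{Preliminaries.}
We identify measures with their densities, and write $\nu(f)=\int f\,d\nu$. A density $\pi$ is \emph{$L$-log-smooth} if $\nabla\log\pi$ is $L$-Lipschitz, and we set $\kappa:=L/\alpha$. It satisfies an \emph{$\alpha$-Poincar\'e inequality} if $\alpha\mathrm{Var}_\pi f\le\pi(\|\nabla f\|^2)$ for all $f$. This holds when $\pi$ is $\alpha$-strongly log-concave, and it implies that the Langevin semigroup contracts mean-zero functions in $L^2(\pi)$ by $e^{-\alpha t}$ \cite{BGL14}. The \emph{error} of a posterior sampler with output $\hat X$ is
\[\E_Y\,\TV\big(\Law(\hat X\mid Y),\pi(\cdot\mid Y)\big)=\TV\big(\Law(\hat X,Y),\Law(X,Y)\big).\]
\emph{Time} means the expected number of oracle calls and real arithmetic operations.

We use Girsanov's theorem in the following form. Suppose two diffusions have the same starting point, the same noise $\sigma\,dB_t$, and Lipschitz drifts $g_t,\hat g_t$. Then the KL divergence between their laws at time $h$ is at most $\frac1{2\sigma^2}\int_0^h\E\|g_t-\hat g_t\|^2dt$, with the expectation along the first.

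Let $X_t=X+B_t$ for a Brownian motion $B$. Write $\pi_t=\Law(X_t)$ and $s_t=\nabla\log\pi_t$, and let $\hs_t$ be the estimate of $s_t$. If $\pi$ is $\alpha$-strongly log-concave, then $\pi_t$ is $(t+1/\alpha)^{-1}$-strongly log-concave and $\frac1t$-log-smooth, and it is $L$-log-smooth whenever $\pi$ is. We measure the estimates in two ways.

\begin{definition}[Score error]
For $t\ge0$, let $\eps_t:=\pi_t(\|\hs_t-s_t\|^2)^{1/2}$.
\end{definition}

\begin{definition}[Path error]
Fix a grid $0=t_0<\dots<t_N$ with steps $h_i=t_i-t_{i-1}$. Let $P$ be the density of $(X_{t_0},\dots,X_{t_N})$, and let
\[\hat P(x_0,\dots,x_N):=\Nor(x_N;0,t_NI)\prod_{i=1}^N\Nor\big(x_{i-1};\,x_i+h_i\hs_{t_i}(x_i),\,h_iI\big)\]
be the density of the trajectory of the diffusion sampler. We let $\epath:=\TV(P,\hat P)$.
\end{definition}

We can sample from $\hat P$, or evaluate it, with $N$ oracle calls. The usual analysis of unconditional sampling works by bounding $\epath$ \cite{CCLLSZ23,CLL23,BDDD24}, and we include a version for completeness. Condition \eqref{eq:standard} is the standard assumption of a uniform $L^2$ error, here $\eps\sqrt\alpha$, for the Ornstein--Uhlenbeck marginals $X_t/\sqrt{1+\alpha t}$.

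\begin{lemma}\label{lem:path}
Let $\pi$ be $L$-log-smooth and $\alpha$-strongly log-concave, with $\E\|X\|^2\le R^2$. Let $\eps\in(0,1)$, and suppose
\begin{equation}\label{eq:standard}
\eps_t^2\le\frac{\eps^2}{t+1/\alpha}\quad\text{for all }0\le t\le R^2/\eps^2.
\end{equation}
Then the uniform grid on $[0,R^2/\eps^2]$ with $N=\lceil LdR^2/\eps^4\rceil$ has $\epath\le\frac\eps2\sqrt{2+\log(1+\alpha R^2/\eps^2)}$.
\end{lemma}
\begin{proof}
Let $I(t)=\E\|s_t(X_t)\|^2$. Integration by parts gives $I(0)\le Ld$. For $t\le t'$ we have $\E[s_t(X_t)\mid X_{t'}]=s_{t'}(X_{t'})$. Hence $I$ is nonincreasing, and $\E\|s_t(X_t)-\hs_{t_i}(X_{t_i})\|^2=I(t)-I(t_i)+\eps_{t_i}^2$ for $t\le t_i$. The time reversal of $X_t$ has drift $s_t$, and $\KL(\pi_{t_N}\|\Nor(0,t_NI))\le R^2/(2t_N)$ by convexity. With step $h\le\eps^2/(Ld)$, the chain rule and Girsanov's theorem give
\[\KL(P\|\hat P)\le\frac{R^2}{2t_N}+\frac{hI(0)}2+\frac h2\sum_{i=1}^N\eps_{t_i}^2\le\eps^2+\frac{\eps^2}2\log(1+\alpha t_N).\]
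Pinsker's inequality finishes the proof.
\end{proof}

\section{Upper Bounds}

We first solve an abstract annealing problem. Its Markov kernels behave like a kernel with a constant spectral gap, except on a set of small mass where nothing is assumed. We write $\hn\otimes M$ for the law of $(z,z')$ when $z\sim\hn$ and $z'\sim M(z,\cdot)$.

\begin{definition}\label{def:exp}
A Markov kernel $M$ is a \emph{$\delta$-expander for $\hn$} if it is reversible for $\hn$, and there is a random pair $(W,W')$ with a common marginal $\nu$ such that:
\begin{enumerate}
\item[(i)] $\TV(\nu,\hn)\le\delta$;
\item[(ii)] $\Pr[W\in S,W'\in S']\le\nu(S)\nu(S')+\frac14\sqrt{\nu(S)\nu(S')}$ for all measurable $S,S'$;
\item[(iii)] $\Pr[(W,W')\in E]\le\delta+4(\hn\otimes M)(E)$ for all measurable $E$.
\end{enumerate}
\end{definition}

Such a kernel need not even be irreducible. Still, a function that barely changes along its moves is almost constant on most of the space. It is important below that $\delta$ affects only the mass of the exceptional set, and not the precision $J\gamma$.

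\begin{lemma}\label{lem:flat}
Let $M$ be a $\delta$-expander for $\hn$, let $\gamma>0$ and $\beta\in(0,1)$, and put $J=\lceil\log_2(1/\beta)\rceil$. If $(\hn\otimes M)(|f(z)-f(z')|>\gamma)\le\beta$, then $\hn(|f-a|>J\gamma)\le9\delta+33\beta$ for some $a\in\R$.
\end{lemma}
\begin{proof}
Let $a$ be a median of $f$ under $\nu$. Put $S_i=\{f>a+i\gamma\}$ and $p_i=\nu(S_i)$, so $p_{i+1}\le p_i\le\frac12$. If $W\in S_{i+1}$ and $W'\notin S_i$, then $|f(W)-f(W')|>\gamma$. By (iii) this has probability at most $\delta':=\delta+4\beta$. So (ii) gives
\[p_{i+1}\le\delta'+p_ip_{i+1}+\tfrac14\sqrt{p_ip_{i+1}}\le\delta'+\tfrac12p_{i+1}+\tfrac14p_i.\]
Thus $p_{i+1}\le2\delta'+p_i/2$, and $p_J\le4\delta'+\beta/2$. The lower tail obeys the same bound. Add the two tails and use (i).
\end{proof}

\begin{proposition}\label{prop:temper}
Let $K\ge1$, and let $\hn_k=\ell_k\hn_0/Z_k$ for $0\le k\le K$ be probability densities, with $\ell_0=1$, $\ell_k>0$ and $Z_k$ unknown. Let $M_0,\dots,M_K$ be Markov kernels, and let $0<\beta\le\frac1{3400}$. There is an algorithm that uses, in expectation, $\poly(K,1/\beta)$ samples from $\hn_0$, evaluations of the $\ell_k$ and steps of the $M_k$, and has the following guarantee. If each $M_k$ is a $\delta_k$-expander for $\hn_k$ with $\delta_k\le\frac1{100}$, and $\TV(\hn_k,\hn_{k+1})\le\frac1{20}$ for all $k<K$, then its output is within TV distance $9\delta_K+35\beta$ of $\hn_K$.
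\end{proposition}
\begin{proof}
Set
\[J=\lceil\log_2(1/\beta)\rceil,\qquad\gamma=\frac{\beta}{(K+1)(2J+1)},\qquad\lambda=\frac{\beta\gamma^2}{288K}.\]
The algorithm has phases $k=0,\dots,K$. Phase $k$ starts with numbers $\hat Z_0=1,\hat Z_1,\dots,\hat Z_k$. We maintain the invariant that $w_j:=Z_j/\hat Z_j\in[\frac14,4]$ for all $j\le k$.

\emph{The walk.} The states are a root $\circ$ and the pairs $(j,z)$ with $0\le j\le k$. From the root, the walk moves with probability $\frac13$ to $(0,z)$ with $z\sim\hn_0$, and otherwise stays. From $(j,z)$, it does each of the following with probability $\frac13$: apply $M_j$ to $z$, propose level $j-1$, or propose level $j+1$. A proposal of level $-1$ moves to the root, and one of level $k+1$ is rejected. Any other proposal $(j',z)$ is accepted with probability
\[\min\Big\{1,\ \frac{\ell_{j'}(z)/\hat Z_{j'}}{\ell_j(z)/\hat Z_j}\Big\}.\]
This kernel $\mathsf T$ is reversible for the measure $\mu$ with $\mu(\circ)=1$ and $\mu(j,\cdot)=w_j\hn_j$. The total mass of $\mu$ is at most $6K$.

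A \emph{run} starts at the root and takes $n\ge0$ steps with probability $\lambda(1-\lambda)^n$. By reversibility, its endpoint has density
\[u(\sigma)=\sum_{n\ge0}\lambda(1-\lambda)^n\,\mathsf T^n(\sigma,\circ)\]
with respect to $\mu$. If $H$ is the hitting time of the root, the strong Markov property gives $u(\sigma)=u(\circ)\E_\sigma[(1-\lambda)^H]$. So $f:=u/u(\circ)$ takes values in $[0,1]$, and $u(\circ)=1/\mu(f)\ge1/(6K)$.

\emph{The function $f$ is close to $1$ on most of level $k$.} From $u=\lambda\ind_\circ+(1-\lambda)\mathsf Tu$ we get $u-\mathsf Tu=\frac\lambda{1-\lambda}(\ind_\circ-u)$. Therefore
\[\int(f(\sigma)-f(\sigma'))^2\,d(\mu\otimes\mathsf T)=\frac{2\mu\big(u\,(u-\mathsf Tu)\big)}{u(\circ)^2}\le\frac{4\lambda}{u(\circ)}\le24K\lambda.\]
Call a move \emph{steep} if it changes $f$ by more than $\gamma$. By Markov's inequality, steep moves have mass at most $\beta/12$ under $\mu\otimes\mathsf T$. We apply this to each kind of move.

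Within level $j$, the measure $\mu\otimes\mathsf T$ dominates $\frac1{12}\hn_j\otimes M_j$. Lemma~\ref{lem:flat} gives a number $a_j$ and a set $C_j$ such that
\[|f(j,z)-a_j|\le J\gamma\ \text{ for }z\in C_j,\qquad\hn_j(C_j^c)\le9\delta_j+33\beta\le0.1.\]
On the moves $(j,z)\to(j+1,z)$, it dominates $\frac1{12}\min\{\hn_j,\hn_{j+1}\}$. The measure $\min\{\hn_j,\hn_{j+1}\}$ has mass at least $0.95>0.2+\beta$. So for some $z\in C_j\cap C_{j+1}$ this move is not steep, and $|a_j-a_{j+1}|\le(2J+1)\gamma$. Likewise, the move $\circ\to(0,z)$ is not steep for some $z\in C_0$, so $|a_0-1|\le(J+1)\gamma$.

Summing these bounds shows that $f(k,\cdot)\ge1-(k+1)(2J+1)\gamma\ge1-\beta$ on $C_k$. Hence
\begin{equation}\label{eq:theta}
\theta_k:=\hn_k(f(k,\cdot))\ge1-9\delta_k-34\beta\ge0.9.
\end{equation}
A run ends at the root with probability $u(\circ)$, and at level $k$ with probability $u(\circ)w_k\theta_k\ge1/(27K)$. Given that it ends at level $k$, its endpoint has law $f(k,\cdot)\hn_k/\theta_k$. This law and $\hn_k$ both dominate $f(k,\cdot)\hn_k$, so their TV distance is at most $1-\theta_k$.

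\emph{The next weight.} In each phase we perform $O(K^2\log(K/\beta))$ independent runs. For $k<K$, let $\hat w$ be the number of runs ending at level $k$ divided by the number ending at the root. Let $\hat r$ be the median of $\ell_{k+1}(z)/\ell_k(z)$ over the endpoints at level $k$. Set $\hat Z_{k+1}=\hat Z_k\hat w\hat r$. If a count is zero, we stop with an arbitrary output.

Markov's inequality gives $\hn_k(|\hn_{k+1}/\hn_k-1|>\frac12)\le4\TV(\hn_k,\hn_{k+1})\le0.2$. An endpoint at level $k$ therefore lies in this set with probability at most $0.3$. By Hoeffding's inequality, except with probability $\beta/(K+1)$, both counts are positive, $\hat w$ is within a factor $1.5$ of $w_k\theta_k$, and $\hat r$ is within a factor $2$ of $Z_{k+1}/Z_k$. By \eqref{eq:theta}, $\hat Z_k\hat w$ is then within a factor $2$ of $Z_k$. So $w_{k+1}\in[\frac14,4]$, and the invariant persists.

In phase $K$ we output the first endpoint at level $K$, which exists except with probability $\beta/(K+1)$. The phases fail with total probability at most $\beta$, and \eqref{eq:theta} gives the claim. The number of runs and the law of their lengths are fixed in advance, so the cost bound holds on every input.
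\end{proof}

We next build the kernels. A state is a trajectory $z=(x,\omega)$, with $x=x_0$ and $\omega=(x_1,\dots,x_N)$. We have $P(z)=\pi(x)F(\omega\mid x)$, where $F$ is the known Gaussian density of the noising process. A \emph{tilt} is a function
\[\ell(x)=\exp\big(\langle b,Ax\rangle-\tfrac\tau2\|Ax\|^2\big),\qquad\text{with }\tau>0,\ b\in\R^m,\ \text{ or }\ (\tau,b)=(0,0).\]
Tilts are bounded, so $\ell P$ and $\ell\hat P$ can be normalized. If $\pi$ is $\alpha$-strongly log-concave, then so is $\ell\pi$. We collect both errors of the oracle in one function,
\begin{equation}\label{eq:psi}
\psi(z):=4\Big|\frac{\hat P(z)}{P(z)}-1\Big|+\frac{12}\alpha\|\hs_0(x)-s_0(x)\|^2,\qquad P(\psi)=8\epath+\frac{12\eps_0^2}\alpha.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\pi$ be $L$-log-smooth, and let $\ell$ be a tilt such that $\rho\propto\ell\pi$ satisfies an $\alpha$-Poincar\'e inequality. Let $\nu\propto\ell P$, $\hn\propto\ell\hat P$ and $\beta\in(0,1)$. There is a $(\nu(\psi)+\beta)$-expander for $\hn$, each step of which uses $O(N+\kappa^2d/\beta)$ oracle calls and polynomial time.
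\end{lemma}
\begin{proof}
Let $n=\lceil48\kappa^2d/\beta\rceil$ and $h=2/(\alpha n)$. Let $q(v,\cdot)$ be the density at time $h$ of the linear equation
\[dV_t=\big(\hs_0(v)+A^\top(b-\tau AV_t)\big)dt+\sqrt2\,dB_t,\qquad V_0=v.\]
It is an explicit nondegenerate Gaussian. From the state $(v_0,\omega)$, draw $v_{i+1}\sim q(v_i,\cdot)$ for $0\le i<n$, and then $\omega'\sim F(\cdot\mid v_n)$. If the state has law $\hn$, the list $\xi=(\omega,v_0,\dots,v_n,\omega')$ has density
\[G(\xi)=\hn(v_0,\omega)\,\prod_{i<n}q(v_i,v_{i+1})\;F(\omega'\mid v_n).\]
Let $\bar\xi=(\omega',v_n,\dots,v_0,\omega)$. The kernel $M$ moves to $(v_n,\omega')$ with probability $\min\{1,G(\bar\xi)/G(\xi)\}$, and otherwise stays. The normalizer of $\hn$ cancels in this ratio. Accepted lists have density $\min\{G(\xi),G(\bar\xi)\}$, which is symmetric under reversal, so $M$ is reversible for $\hn$.

For comparison, let $V_t$ now be the exact stationary Langevin diffusion for $\rho$. Let $G^*$ be the density of $\xi$ when $v_i=V_{ih}$, and $\omega\sim F(\cdot\mid v_0)$ and $\omega'\sim F(\cdot\mid v_n)$ are drawn independently. This diffusion is reversible, so $G^*(\bar\xi)=G^*(\xi)$. Under $G^*$, both $W=(v_0,\omega)$ and $W'=(v_n,\omega')$ have law $\nu$. We check Definition~\ref{def:exp} for this pair.

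(i) Put $r=\hat P/P$ and $\Delta=\nu(|r-1|)$. Since $\hn=r\nu/\nu(r)$, we have $2\TV(\nu,\hn)\le\Delta+|\nu(r)-1|\le2\Delta$, and $\Delta\le\nu(\psi)$.

(ii) Put $\phi(x)=F(\{\omega:(x,\omega)\in S\}\mid x)$, and define $\phi'$ from $S'$ in the same way. Then $\rho(\phi)=\nu(S)$ and $\mathrm{Var}_\rho\phi\le\nu(S)$. By the Poincar\'e inequality,
\[\Pr[W\in S,W'\in S']=\E[\phi(V_0)\phi'(V_{2/\alpha})]\le\nu(S)\nu(S')+e^{-2}\sqrt{\nu(S)\nu(S')}.\]

(iii) The spectral theorem gives $\E(g(V_t)-g(V_0))^2\le2t\rho(\|\nabla g\|^2)$. Summing over coordinate functions $g$ yields $\E\|V_t-V_0\|^2\le2dt$. Write $G/G^*=(\hn/\nu)(W)\cdot Q$, where $Q$ is the ratio of the approximate to the exact density of $(v_1,\dots,v_n)$ given $v_0$. Girsanov's theorem, applied to each step, gives
\[\E_{G^*}[-\log Q]\le\frac n4\int_0^h\E\|s_0(V_t)-\hs_0(V_0)\|^2dt\le\frac{\rho(\|\hs_0-s_0\|^2)+2L^2dh}\alpha=:\Gamma.\]
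The function $Q-1-\log Q$ is nonnegative, exceeds $\frac16$ when $Q<\frac12$, and has mean at most $\Gamma$. So $G^*(Q<\frac12)\le6\Gamma$. Also $\nu(\hn/\nu<\frac12)\le2\TV(\nu,\hn)\le2\Delta$. Thus $G^*(G<G^*/4)\le2\Delta+6\Gamma$. By the symmetry of $G^*$, we have $\min\{G(\xi),G(\bar\xi)\}\ge G^*(\xi)/4$ outside a set of $G^*$-mass at most
\[4\Delta+12\Gamma=\nu(\psi)+48\kappa^2d/n\le\nu(\psi)+\beta.\]
Integrating over the lists whose endpoints lie in $E$ proves (iii).
\end{proof}

It remains to choose the tilts. Let $U_\tau=\tau AX+B'_\tau$ for $0\le\tau\le\eta^{-2}$, where $B'$ is a new Brownian motion in $\R^m$, and realize the measurement as $Y=\eta^2U_{\eta^{-2}}$. Then $U_\tau-\tau Y$ is a Brownian bridge independent of $(X,Y)$, so the algorithm can generate $U$ from $Y$. For a grid $0=\tau_0<\dots<\tau_K=\eta^{-2}$, let $\ell_k$ be the tilt with parameters $(\tau_k,U_{\tau_k})$, and let $\calF_k$ be generated by $U$ up to time $\tau_k$. By Bayes' rule, $\nu_k\propto\ell_kP$ is the law of the true trajectory $(X,\omega)$ given $\calF_k$.

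\begin{lemma}\label{lem:grid}
Let $\pi$ satisfy an $\alpha$-Poincar\'e inequality, and let $\beta\in(0,1)$. There is an explicit grid with $K=O(\frac{m^2}\beta\log^2(2+\frac{m\,\snr}\beta))$ such that $\Pr[\max_k\TV(\nu_k,\nu_{k+1})>\frac1{40}]\le\beta$.
\end{lemma}
\begin{proof}
Let $\mathcal J_k=\KL(\nu_k\|\nu_{k+1})+\KL(\nu_{k+1}\|\nu_k)$. By Pinsker's inequality it suffices to bound $\Pr[\max_k\mathcal J_k>\frac1{400}]$. Put $g=\log(\ell_{k+1}/\ell_k)$, so that $\mathcal J_k=\nu_{k+1}(g)-\nu_k(g)$. Draw $X'$ from $\Law(X\mid\calF_k)$ using fresh randomness. With $D=A(X-X')$ and $h=\tau_{k+1}-\tau_k$,
\[\mathcal J_k=\E[g(X)-g(X')\mid\calF_{k+1}],\qquad g(X)-g(X')=\tfrac h2\|D\|^2+\langle B'_{\tau_{k+1}}-B'_{\tau_k},D\rangle.\]
The Brownian increment is independent of $D$. Since $\mathrm{Cov}(X)\preceq I/\alpha$, we get $\E\mathcal J_0\le\tau_1m\|A\|^2/\alpha$. Taking $\tau_1=\min\{\eta^{-2},\alpha\beta/(800m\|A\|^2)\}$ gives $\Pr[\mathcal J_0>\frac1{400}]\le\beta/2$.

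If $\tau_1=\eta^{-2}$ we are done. Otherwise let $\tau_1,\dots,\tau_K$ be a geometric progression, and put $\Lambda=\log(\eta^{-2}/\tau_1)$. Let $K\ge1+2m\Lambda$, so that $h/\tau_k\le2\Lambda/(K-1)\le1/m$ for $k\ge1$. The pairs $(X,U_{\tau_k})$ and $(X',U_{\tau_k})$ have the same law, so $\tau_kD$ is a difference of two $\Nor(0,\tau_kI_m)$ vectors. Hence $\E\|D\|^8=O((m/\tau_k)^4)$, and Jensen's inequality gives
\[\sum_{k\ge1}\E\mathcal J_k^4\le\sum_{k\ge1}O\big(h^4\E\|D\|^8+h^2\E\|D\|^4\big)=O\Big(\frac{m^2\Lambda^2}{K-1}\Big).\]
Take $K$ to be a large constant times $m^2(1+\Lambda)^2/\beta$, and apply Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:full}
Let $\pi$ be $L$-log-smooth, and suppose every normalized tilt of $\pi$ satisfies an $\alpha$-Poincar\'e inequality, as holds when $\pi$ is $\alpha$-strongly log-concave. For all $A$, $\eta>0$ and $\zeta\in(0,1)$, there is a posterior sampler with error at most
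\[C\Big(\epath+\frac{\eps_0^2}\alpha\Big)+\zeta,\]
where $C$ is a universal constant. It takes time $\poly(N,d,m,\kappa,1/\zeta,\log(2+\snr))$, and does not need to know $\epath$ or $\eps_0$.
\end{theorem}
\begin{proof}
Let $\beta=\zeta/3400$. Generate $U$ on the grid of Lemma~\ref{lem:grid}. Run Proposition~\ref{prop:temper} with $\hn_0=\hat P$, $\hn_k\propto\ell_k\hat P$ and the kernels of Lemma~\ref{lem:kernel}. Output the $x$-component of the result.

The $k$th kernel is a $\delta_k$-expander with $\delta_k=\nu_k(\psi)+\beta$. Now $\nu_k(\psi)=\E[\psi(X,\omega)\mid\calF_k]$ is a nonnegative martingale with mean $P(\psi)$. By Doob's maximal inequality and Lemma~\ref{lem:grid}, the event
\[\max_k\nu_k(\psi)\le\tfrac1{200},\qquad\max_k\TV(\nu_k,\nu_{k+1})\le\tfrac1{40}\]
fails with probability at most $200P(\psi)+\beta$. On this event, $\delta_k\le\frac1{100}$ and $\TV(\hn_k,\hn_{k+1})\le\frac1{40}+\frac2{100}\le\frac1{20}$ for all $k$. Given $U$, the result is then within $9\delta_K+35\beta$ of $\hn_K$, and hence within $10\delta_K+35\beta$ of $\nu_K$.

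The $x$-marginal of $\nu_K$ is $\pi(\cdot\mid Y)$, and $\E\delta_K=P(\psi)+\beta$. Averaging over $U$ and using the convexity of $\TV$, the error is at most $210P(\psi)+46\beta$. The claim follows from \eqref{eq:psi}.
\end{proof}

With Lemma~\ref{lem:path}, we obtain a guarantee in terms of score errors alone. Its logarithmic factor comes entirely from the unconditional sampler.

\begin{corollary}\label{cor:scores}
Under the assumptions of Lemma~\ref{lem:path}, for all $A$ and $\eta\ge0$ there is a posterior sampler with error $O\big(\eps\sqrt{\log(2+\alpha R^2/\eps^2)}\big)$. It takes time $\poly(d,m,\kappa,\alpha R^2,1/\eps,\log(2+\snr))$, where the last argument is omitted if $\eta=0$.
\end{corollary}
\begin{proof}
For $\eta>0$, apply Theorem~\ref{thm:full} with $\zeta=\eps$, and note that $\eps_0^2/\alpha\le\eps^2$.

For $\eta=0$, we may assume $A$ has orthonormal rows. Let $X_\perp=(I-A^\top A)X$ and $Y'=Y+\Nor(0,\sigma^2I_m)$, with $\sigma=\eps/\sqrt{Lm}$. Sample $\hat X$ for the measurement $Y'$, and output $(I-A^\top A)\hat X+A^\top Y$. The added error is at most $\E\,\TV(\Law(X_\perp\mid Y),\Law(X_\perp\mid Y'))$. In terms of mutual information $\mathsf I$ and differential entropy $\mathsf h$, the corresponding expected KL divergence is
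\[\mathsf I(X_\perp;Y)-\mathsf I(X_\perp;Y')\le\mathsf h(Y'\mid X_\perp)-\mathsf h(Y\mid X_\perp)\le\sigma^2Lm/2.\]
The first step uses $\mathsf h(Y')\ge\mathsf h(Y)$. The second uses de Bruijn's identity: $\Law(Y\mid X_\perp)$ is $L$-log-smooth, so it and its smoothings have Fisher information at most $Lm$. By Pinsker's inequality, the added error is at most $\eps/2$.
\end{proof}

When $\eta>0$, we need neither smoothness nor an estimate of the unsmoothed score. A score at about the noise level of the measurement is enough. The reduction is a form of the tilted transport of \cite{BH24}.

\begin{corollary}\label{cor:nonsmooth}
Let $\pi$ be $\alpha$-strongly log-concave, and let $t=t_i>0$ be a grid point with $2t\|A\|^2\le\eta^2$. There is a posterior sampler with error $O(\epath+(t+1/\alpha)\eps_t^2)+\zeta$. Its time is as in Theorem~\ref{thm:full}, with $1+1/(\alpha t)$ in place of $\kappa$.
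\end{corollary}
\begin{proof}
Let $\Sigma=\eta^2I-tAA^\top\succeq\eta^2I/2$. We can realize $Y=AX_t+\Nor(0,\Sigma)$ without changing the law of $(X,Y)$. Then $X$ and $Y$ are independent given $X_t$. Apply Theorem~\ref{thm:full} to the prior $\pi_t$ and the measurement $\Sigma^{-1/2}Y$, using the marginals of $P$ and $\hat P$ on $(x_i,\dots,x_N)$. Its proof applies unchanged, since these marginals are within $\epath$ and the second can be sampled and evaluated. Then run the diffusion sampler from the resulting $x_i$ down to $x_0$. This adds error at most $\E_{x_i\sim\pi_t}\TV(P(\cdot\mid x_i),\hat P(\cdot\mid x_i))\le2\epath$.
\end{proof}

\section{Lower Bounds}

We now show that a better analysis or schedule for annealed Langevin dynamics cannot give Theorem~\ref{thm:full}. In continuous time, and with an exact initial sample, Algorithm 1 of \cite{XGP25} outputs $V_T$, where
\begin{equation}\label{eq:ald}
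dV_t=\big(\hs_0(V_t)+A^\top(U_{\tau(t)}-\tau(t)AV_t)\big)dt+\sqrt2\,dB_t,\qquad V_0\sim\pi.
\end{equation}
Here $V_0$, $B$ and $(X,U)$ are independent. The \emph{schedule} $\tau:[0,T]\to[0,\eta^{-2}]$ is a nondecreasing step function fixed in advance.

We use $\pi=\Nor(0,I_{m+1})$ and $\eta=1$. Write $x=(x^{(0)},x')\in\R\times\R^m$ and let $Ax=x'$, so the posterior of $x^{(0)}$ is always $\Nor(0,1)$. A slow schedule finds a false mode, which we create by joining the scores of two distant Gaussians as in \cite{GTYZ26}. A fast schedule leaves the typical set of $\pi$, an effect that \cite{XGP25} observed for a single stage.

\begin{theorem}\label{thm:lower}
Fix $q\ge1$, and let $m$ be large enough in terms of $q$. For every $T$ and every schedule, there is an estimate $\hs_0$ with $\pi(\|\hs_0-s_0\|^q)^{1/q}\le m^{-1/(200q)}$ for which \eqref{eq:ald} has error at least $\frac13$.
\end{theorem}
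\begin{proof}
We alter only coordinate $0$ of the true score $s_0(x)=-x$. All $o(1)$ terms are uniform over schedules.

\emph{Case 1: $T>m^{1/4}$.} Let $R^2=\frac1{10}\log m$. Define $\Phi:\R\to\R$ by $\Phi(0)=0$ and
\[\Phi'(a)=\begin{cases}a&a\le R/3,\\R-2a&R/3\le a\le2R/3,\\a-R&a\ge2R/3.\end{cases}\]
Let coordinate $0$ of $\hs_0(x)$ be $-\Phi'(x^{(0)})$. The pointwise error is at most $R\,\ind_{x^{(0)}>R/3}$. So the $L^q$ error is at most $Re^{-R^2/(18q)}\le m^{-1/(200q)}$.

The process $V^{(0)}$ is the Langevin diffusion for $\rho\propto e^{-\Phi}$, which is symmetric about $R/2$. Replacing $\Phi'$ on $[-R,2R]$ by its chord changes it by at most $R/2$, and gives a $\frac23$-strongly convex potential. The two potentials differ by a function of oscillation at most $2R^2$. By the Holley--Stroock perturbation principle \cite{BGL14}, $\rho$ satisfies a $\frac23m^{-1/5}$-Poincar\'e inequality. Also $\Phi(a)\le a^2/2$ and $\int e^{-\Phi}\le3\sqrt{2\pi}$, so $\Nor(0,1)\le3\rho$. It follows that $\TV(\Law(V_T^{(0)}),\rho)\le\exp(-\frac23m^{1/20})$. Thus $V_T^{(0)}>R/2$ with probability $\frac12-o(1)$, while the posterior gives this event probability $o(1)$.

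\emph{Case 2: $T\le m^{1/4}$.} Let $\theta=m^{-1/3}$ and $S=\{x':\|x'\|^2\le(1-\theta)m\}$. Add $e^{2m^{1/4}}\ind_S(x')$ to coordinate $0$ of the score. The chi-squared lower tail bound gives $\pi(x'\in S)\le e^{-m^{1/3}/4}$, so the $L^q$ error is superpolynomially small.

The $m$ measured coordinates of $(V_t,X,U)$ are i.i.d.\ and centered Gaussian. For one such coordinate, put $c(t)=\E[V_tX]$ and $v(t)=\E[V_t^2]$. The posterior mean of $X$ given $U$ up to time $\tau$ is $U_\tau/(1+\tau)$. Since $V_t$ depends on $U$ only up to time $\tau(t)$, we have $\E[V_tU_\tau]=(1+\tau)c(t)$ for all $\tau\ge\tau(t)$. Writing $\tau=\tau(t)$, It\^o's formula gives
\[\dot c=\tau-(1+\tau)c,\qquad\dot v=2(1+\tau)(c-v)+2=2(1+\tau)(1-v)-2\dot c,\]
with $c(0)=0$ and $v(0)=1$. In particular $0\le c\le\frac12$ and $v\le\frac32$.

Suppose $c(T)<\frac38$ or $v(T)<\frac34$. Then one of $\langle V_T',Y\rangle/m$ and $\|V_T'\|^2/m$ has mean below $\frac34$. With $X'$ in place of $V_T'$, both have mean $1$. All four variances are $O(1/m)$, so the error is $1-o(1)$.

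Otherwise, integrating the equation for $v$ gives
\[4\int_0^T(1-v)_+\,dt\ge v(T)-1+2c(T)\ge\tfrac12.\]
Since $1-v\le1$ and $\theta T=o(1)$, there is a set of times of measure $\frac1{10}$ on which $v<1-2\theta$. At each such time, $\Pr[V_t'\notin S]\le2/(m\theta^2)=o(1)$ by Chebyshev's inequality. By Markov's inequality, $V'$ spends time at least $\frac1{20}$ in $S$ with probability $1-o(1)$. On that event, $V_T^{(0)}$ equals a standard Gaussian variable plus
\[e^{2m^{1/4}}\int_0^Te^{-(T-t)}\ind_S(V_t')\,dt\ge e^{m^{1/4}}/20.\]
The error is again $1-o(1)$.
\end{proof}

\begin{remark}
No algorithm can improve the dependence on $\epath$ in Theorem~\ref{thm:full}. For $\eps\in(0,1)$, keep $A$ as above and consider the priors $\Nor(0,I)$ and $\Nor(\eps e_0,I)$, where $e_0$ is the unmeasured direction. Give the algorithm the exact scores of the first. On a long and fine enough grid, $\epath\le2\eps$ and $\eps_0\le\eps$ for both priors. They induce the same law of $Y$, and their posteriors are at TV distance at least $\eps/3$. So every sampler has error at least $\eps/6$ on one of them. We do not know whether the term $\eps_0^2/\alpha$ can be removed in polynomial time.
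\end{remark}

\begin{remark}
The error bound assumed in \cite{XGP25} does not decay with $t$. Such a bound implies \eqref{eq:standard} once it is at most $\eps^2/\sqrt{R^2+1/\alpha}$, which involves neither $m$ nor $\snr$. The factor $1/R$ is needed even when $A=0$, by a multiscale version of the example of \cite{GTYZ26}. Put $v=1+t$, let $\phi_1,\phi_2$ be the densities of $\Nor(0,v)$ and $\Nor(R,v)$, and let $\hs_t$ be the score of their even mixture. For either prior $\Nor(0,1)$ or $\Nor(R,1)$, and all $t\ge0$,
\[\eps_t^2\le\frac{R^2}{v^2}\int\frac{\phi_1\phi_2}{\phi_1+\phi_2}\le\frac{R^2}{v^2}e^{-R^2/(8v)}\le\frac{36}{R^2}.\]
The two priors share this oracle, and their TV distance tends to $1$ as $R\to\infty$.
\end{remark}

\end{document}
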